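\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bd}{\mathbf d}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Simultaneous Exact Control of a String with a Potential\\ by the Motion of Its Endpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $u''-u_{xx}+V(x)u=0$ on the interval $0<x<\alpha(t)$, with zero Dirichlet conditions and a smooth real potential. The only control is the position $\alpha$ of the endpoint. States are compatible data of class $H^m\times H^{m-1}$, where $m\ge2$ is an integer. We prove that, for every $V\not\equiv0$, any nonzero state can be driven exactly to any other nonzero state by an arbitrarily slow motion, in a time that depends on the data. More generally, one motion drives any finite linearly independent family of states exactly to any other such family with the same symplectic products. The action of that motion on the characteristics can be prescribed as well. For $V\equiv0$, controllability fails even for one state. As an application, for every $V\not\equiv0$ we construct motions for which controls at the fixed endpoint, acting during time windows met by all characteristics, leave an arbitrarily large number of directions uncontrolled.
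\end{abstract}

\section{Introduction}

In the control theory of a string of variable length, the motion of the boundary is usually part of the data, and the control is a force or a boundary displacement. When there are several objectives, one introduces several controls and a rule that arbitrates between them. This is the setting of de Jesus \cite{J}, who applies the hierarchic control of J.-L. Lions \cite{L} to the equation $u''-u_{xx}=0$ on $0<x<1+kt$, with a leader and a follower at $x=0$.

The moving endpoint is itself an actuator, since it exchanges energy with the string. It is therefore natural to ask what a motion can do to the solutions when no other control acts. The answer also shows which properties of a motionless string can be expected to survive a general motion.

For $u''-u_{xx}=0$ the answer is classical. The motion displaces the characteristics, and each solution is carried along by them. We show that this rigidity disappears as soon as any nonzero potential $V(x)$ is added, for instance the constant potential of an elastically supported string. On finite linearly independent families of states, the only remaining constraint is conservation of the symplectic form.

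The following works are the closest to ours.

\textbf{$\bullet$} For a prescribed motion, boundary controllability is studied by Haak and Hoang \cite{HH} and Mokhtari \cite{Mk} in one dimension, and by Shao \cite{Sh} in any dimension and with lower-order terms.

\textbf{$\bullet$} Moore \cite{Mo} solves the case $V=0$ by a conformal change of variables, which we also use. Dittrich and Duclos \cite{DD} study the growth of energy for a constant potential and a periodic motion.

\textbf{$\bullet$} Ball, Marsden and Slemrod \cite{BMS} give a general obstruction to exact controllability of bilinear systems. For waves controlled by a potential, Beauchard \cite{B2} proves local exact controllability, and Beauchard, Perrin and Pozzoli \cite{BPP} prove global approximate controllability results.

\textbf{$\bullet$} Touboul \cite{T} studies local control of forced heat and wave equations by the shape of the domain. Beauchard \cite{B1} controls a quantum particle by the length of its box, near and between eigenstates, using the Nash--Moser theorem.

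\textbf{$\bullet$} Morancey and Nersesyan \cite{MN} prove simultaneous global exact controllability of finitely many Schr\"odinger equations with a generic dipole moment. Our main statement is modelled on theirs, with the symplectic form in place of the scalar product.

\textbf{$\bullet$} In a fixed domain with time-independent coefficients, a region met by all rays gives controllability. This is due to Bardos, Lebeau and Rauch \cite{BLR}, and to Le Rousseau, Lebeau, Terpolilli and Tr\'elat \cite{LLTT} for regions that vary in time. Counterexamples with time-dependent potentials appear in \cite{LLZ,Inv}.

We prove three results for every smooth $V\not\equiv0$, with compatible states of class $H^m\times H^{m-1}$, $m\ge2$, and no bound on the control time. First, the motion of the endpoint gives global exact controllability, simultaneously for any finite number of linearly independent states, subject to the symplectic constraint. Second, the characteristics can be controlled at the same time and independently of the states. Third, the ray condition does not ensure approximate controllability from the fixed endpoint when the control acts intermittently. To our knowledge, the first result is new even for one state and a constant potential.

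The proof has two main points. In conformal variables the state depends differentiably on the control without loss of derivatives, so the ordinary implicit function theorem applies, as it does in \cite{B2}. Moreover, the potential separates the eigenfrequencies enough to determine the cokernel of the linearized problem. We combine these facts with two classical devices: compactness--uniqueness \cite{BLR} and recurrence of the free evolution \cite{Lo}.

Section \ref{s2} formulates the problem and states the main theorem. Section \ref{s3} treats the linearized problem, and Section \ref{s4} proves exact controllability. Section \ref{s5} contains the application to controls at the fixed endpoint. Section \ref{s6} lists some open questions.

\section{Problem Formulation}\label{s2}

Fix $1<L\le\infty$, a real function $V\in C^\infty([0,L[)$ and an integer $m\ge2$. A \emph{motion from $\ell_0$ to $\ell_1$} is a function $\alpha\in H^m(0,T)$, for some $T>0$, such that
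\[
0<\alpha<L,\qquad |\alpha'|<1,\qquad \alpha=\ell_0\ \text{near }0,\qquad \alpha=\ell_1\ \text{near }T.
\]
Unless stated otherwise, we extend it by constants to $\R$. In the domain
$\widehat Q=\{(x,t);\ 0<x<\alpha(t),\ 0<t<T\}$ we consider real solutions of
\begin{equation}\label{eq}
u''-u_{xx}+V(x)u=0,\qquad u(0,t)=u(\alpha(t),t)=0,
\end{equation}
where $u'=\partial u/\partial t$.

Let $A_\ell=-\partial_x^2+V$ on $]0,\ell[$, with Dirichlet conditions. The state space is
\[
\mathcal X(\ell)=D(|A_\ell|^{m/2})\times D(|A_\ell|^{(m-1)/2}).
\]
It consists of the Cauchy data of the $H^m$ solutions for the motionless string of length $\ell$. For $m=2$ it is $(H^2\cap H^1_0)\times H^1_0$. It carries the symplectic form
\[
\omega\big((u_0,u_1),(\tilde u_0,\tilde u_1)\big)=\int_0^\ell(u_0\tilde u_1-u_1\tilde u_0)\,dx .
\]

A \emph{characteristic} is a broken line of speed $\pm1$, reflected at both endpoints. When it is at the position $x$, we give it the label $x$ if it travels to the left, and $-x$ if it travels to the right. The \emph{characteristic map}
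\[
\kappa_\alpha:\R/2\ell_0\Z\longrightarrow\R/2\ell_1\Z
\]
sends the label at time $0$ to the label at time $T$. It is an orientation-preserving diffeomorphism, which is smooth if $\alpha$ is smooth.

\medskip
\textbf{$\bullet$ Reduction to a cylinder.} Following \cite{Mo}, put $\phi=(\id+\alpha)\circ(\id-\alpha)^{-1}$ and define $a$ by
\[
a(s)=\ell_0s\quad(s\le1),\qquad a(s+2)=\phi(a(s))\quad(s\in\R).
\]
Then $a$ is an increasing diffeomorphism of $\R$, and $a,a^{-1}\in H^m_{loc}$. The formulas
\begin{equation}\label{conf}
t+x=a(\tau+y),\qquad t-x=a(\tau-y)
\end{equation}
map the strip $0<y<1$ onto the domain $0<x<\alpha(t)$. The function $v(y,\tau)=u(x,t)$ satisfies
\begin{equation}\label{cyl}
v''-v_{yy}+Wv=0,\qquad v(0,\tau)=v(1,\tau)=0,
\end{equation}
with
\begin{equation}\label{W}
W(y,\tau)=a'(\tau+y)\,a'(\tau-y)\,V\Big(\frac{a(\tau+y)-a(\tau-y)}2\Big).
\end{equation}
This change of variables and its inverse preserve $H^m_{loc}$. Indeed, the only possibly unbounded coefficients in the chain rule are $a^{(m)}(\tau\pm y)$. They multiply first derivatives of $u$, whose $L^2$ norms on characteristic segments are locally bounded by the trace theorem.

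We shall use the following standard fact on $Q=]0,1[\times]0,T[$. It follows by differentiating in $\tau$ and applying the energy estimate.
\begin{itemize}
\item[(R)] Let $W^0(y)$ be smooth, and let $F\in H^j(Q)$ vanish near $\tau=0$. The solution of $z''-z_{yy}+W^0z=F$ with zero initial and boundary data satisfies $\|z\|_{H^{j+1}(Q)}\le C\|F\|_{H^j(Q)}$.
\end{itemize}

\begin{lem}\label{wp}
For each initial state in $\mathcal X(\ell_0)$, problem \eqref{eq} has a unique solution in $H^m(\widehat Q)$. The map $\Phi_\alpha:(u,u')(0)\mapsto(u,u')(T)$ is a linear bijection from $\mathcal X(\ell_0)$ onto $\mathcal X(\ell_1)$, and it preserves $\omega$.
\end{lem}

\begin{proof}
On bounded time intervals, $W\in H^{m-1}\cap L^\infty$. Hence \eqref{cyl} has a unique finite-energy solution $v$, and $v\in H^1\cap L^\infty$. Near $\tau=0$ we have $W=W^0:=\ell_0^2V(\ell_0y)$. Let $v^0$ be the solution with potential $W^0$ and the same data. Since $H^j\cap L^\infty$ is an algebra, repeated use of (R) for $v-v^0$, with $F=(W^0-W)v$, gives $v\in H^m$. Bijectivity follows by reversing time.

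For two solutions, $(u\tilde u'-u'\tilde u)'=(u\tilde u_x-u_x\tilde u)_x$. Both expressions in parentheses vanish on the lateral boundary, so $\omega$ is conserved.
\end{proof}

When motions are concatenated, the maps $\Phi_\alpha$ are composed, and so are the maps $\kappa_\alpha$. We consider two problems.

\medskip
\textbf{$\bullet$ Problem 1} Given states $X_1,\dots,X_N$ and targets $Y_1,\dots,Y_N$, decide whether one motion satisfies $\Phi_\alpha X_i=Y_i$ for all $i$.

\textbf{$\bullet$ Problem 2} Decide whether $\kappa_\alpha$ can be prescribed at the same time.

\medskip
By linearity, it suffices to consider linearly independent $X_i$. By Lemma \ref{wp}, the $Y_i$ must then be linearly independent and satisfy
\begin{equation}\label{gram}
\omega(X_i,X_j)=\omega(Y_i,Y_j),\qquad 1\le i,j\le N.
\end{equation}
Our main result says that there is no other condition when $V\not\equiv0$. The following hypotheses are needed only for its part (ii):
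\begin{itemize}
\item[(H1)] the first eigenvalue of $A_1$ is positive;
\item[(H2)] $\int_0^1V\,dx\ne0$.
\end{itemize}

\begin{thm}\label{main}
\textup{(i)} Assume $V\not\equiv0$. Let $(X_i)_{i\le N}$ and $(Y_i)_{i\le N}$ be two linearly independent families in $\mathcal X(1)$ satisfying \eqref{gram}. Let $\kappa$ be a smooth orientation-preserving diffeomorphism of $\R/2\Z$, and let $\varepsilon>0$. Then there is a motion $\alpha$ from $1$ to $1$ such that
\[
\Phi_\alpha X_i=Y_i\quad(1\le i\le N),\qquad \kappa_\alpha=\kappa,\qquad
\max_{1\le j\le m-1}\|\alpha^{(j)}\|_\infty<\varepsilon .
\]

\textup{(ii)} If \textup{(H1)} and \textup{(H2)} hold, we may also require $\|\alpha-1\|_\infty<\varepsilon$.

\textup{(iii)} If $V\equiv0$, no motion sends a nonzero state $X$ to $2X$.
\end{thm}

\begin{rem}
For $N=1$, condition \eqref{gram} is empty. Thus \eqref{eq} is globally exactly controllable on $\mathcal X(1)\setminus\{0\}$ if and only if $V\not\equiv0$. Taking $N=2n$, we see that every linear symplectic transformation of the first $n$ normal modes is produced exactly by some motion, with no loss to the other modes. Part (ii) applies to every $V\ge0$ that does not vanish identically on $[0,1]$.
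\end{rem}

\begin{rem}
Consider a string $\rho(x)u''=u_{xx}$ with smooth positive density, whose endpoint moves below the local wave speed. The Liouville transformation $\tilde x=\int_0^x\sqrt\rho$, $\tilde u=\rho^{1/4}u$ gives \eqref{eq} with potential $-\rho^{-3/4}(\rho^{-1/4})_{xx}$. After a rescaling, Theorem \ref{main} shows that this string is controllable by its endpoint if and only if $\rho^{-1/4}$ is not affine.
\end{rem}

\section{The Linearized Problem}\label{s3}

Throughout this section we assume (H1) and (H2).

\medskip
\textbf{$\bullet$ Spectral coordinates.} Let $\lambda_k^2$, with $0<\lambda_1<\lambda_2<\cdots$, be the eigenvalues of $A_1$. Normalize the real eigenfunctions by $\partial_ye_k(1)=1$. Put $\lambda_{-k}=-\lambda_k$ and $e_{-k}=e_k$, so that indices run over $\Z^*=\Z\setminus\{0\}$. For a smooth potential, the classical asymptotic formulas \cite[Chap.~1]{Ma} give
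\begin{equation}\label{asym}
\delta_k:=\lambda_k-k\pi=\frac\beta k+O(|k|^{-3}),\qquad
\beta=\frac1{2\pi}\int_0^1V\,dx\ne0,\qquad \|e_k\|_{L^2}\asymp|k|^{-1}.
\end{equation}

For $\nu\in\Z$, let $h^\nu$ be the real Hilbert space of sequences with $c_{-k}=\overline{c_k}$ and $\|c\|_\nu^2=\sum|k|^{2\nu}|c_k|^2<\infty$. The solutions for the motionless string, and their slopes at $y=1$, are
\[
v_c(y,t)=\sum_kc_ke^{i\lambda_kt}e_k(y),\qquad q_c(t)=\sum_kc_ke^{i\lambda_kt}.
\]
This identifies $\mathcal X(1)$ with $h^{m-1}$. The free evolution is the group of isometries $U(t)c=(e^{i\lambda_kt}c_k)_k$. Moreover,
\[
\omega(d,c)=\sum_k2i\lambda_k\|e_k\|_{L^2}^2\,d_{-k}c_k ,
\]
so $\omega$ identifies $h^{-m}$ with the dual of $h^{m-1}$. We write $\Pi_R$ for the projection onto the modes $|k|\ge R$, and $F_R$ for its kernel.

Set $z_k=e^{2i\lambda_k}=e^{2i\delta_k}$. For $V=0$ all these numbers would equal $1$. The next lemma is the only place where (H2) is used.

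\begin{lem}\label{res}
\textup{(a)} There is $R_0$ such that, for $|k|\ge R_0$, we have $z_k\ne1$ and $z_k\ne z_l$ for all $l\ne k$.

\textup{(b)} For each $k\in\Z^*$ and all sufficiently large $|K|$, we have $z_kz_K\ne1$, and the equality $\lambda_j+\lambda_l=\lambda_k+\lambda_K$ implies $\{j,l\}=\{k,K\}$.
\end{lem}

\begin{proof}
By \eqref{asym}, the odd sequence $\eta_k=\delta_k/\beta$ tends to zero, and it is positive and strictly decreasing for large $k>0$. Hence, for large $|k|$, the $z_k$ are pairwise distinct and different from $1$. Only finitely many of them can coincide with one of the remaining $z_l$. This proves (a).

The equality $z_kz_K=1$ means $z_K=z_{-k}$, which (a) excludes for large $|K|$. Suppose that the last assertion fails along a sequence $|K|\to\infty$, with $|j|\le|l|$. After passing to a subsequence and changing all signs if necessary, we may assume $K\to+\infty$. Since $j+l=K+O(1)$, we have $l\to+\infty$. We may also assume that $j$ is constant or that $|j|\to\infty$. In both cases $z_jz_l=z_kz_K$.

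If $j$ is constant, passing to the limit gives $z_j=z_k$. Thus $z_l=z_K$, so $l=K$ by (a), and then $j=k$. This is a contradiction.

If $|j|\to\infty$, passing to the limit gives $z_k=1$. Hence $\eta_j+\eta_l=\eta_K$ for large $K$. When $j<0$, we have $l>|j|$, so $\eta_j+\eta_l<0<\eta_K$. When $j>0$, we have $j\le K/2+O(1)<K$, so $\eta_j+\eta_l>\eta_K$. Both cases are impossible.
\end{proof}

Let $q^0_d(t)=\sum d_ke^{ik\pi t}$, which is $2$-periodic. We have
\[
q_d-q_d^0=\sum_{r\ge1}\frac{(it)^r}{r!}\,q^0_{(\delta_k^rd_k)_k},\qquad
\|(\delta_k^rd_k)_k\|_{\nu+1}\le C^r\|d\|_\nu .
\]
Write $\Delta f=f(\cdot+2)-f$. Since $\Delta q_d^0=0$, it follows that on every bounded interval $J$,
\begin{equation}\label{gain}
\|q_d\|_{H^\nu(J)}+\|q_d-q_d^0\|_{H^{\nu+1}(J)}+\|\Delta q_d\|_{H^{\nu+1}(J)}\le C\|d\|_\nu .
\end{equation}
Here $H^{-j}(J)$ is the dual of $H^j_0(J)$. For $j\ge1$, functions in $H^j(J)$ act on it by multiplication.

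For $c\in h^{m-1}$ and $d\in h^{-m}$, define
\[
\mathcal B(c,d)=(\Delta q_c)\,q_d+q_c(\cdot+2)\,\Delta q_d .
\]
For finitely supported sequences this equals $\Delta(q_cq_d)$. By \eqref{gain}, $\mathcal B$ is a bounded bilinear map into $H^{-m}(J)$. Its norm depends only on the length of $J$, because translations act on $c$ and $d$ through the isometries $U(t)$. Also by \eqref{gain}, the map
\begin{equation}\label{comp}
d\longmapsto\mathcal B(c,d)-(\Delta q_c)\,q^0_d
\end{equation}
is bounded from $h^{-m}$ to $H^{1-m}(J)$. It is therefore compact as a map into $H^{-m}(J)$.

\medskip
\textbf{$\bullet$ The control.} Let $T\ge6$ be an even integer, and let $g\in H_0^m(2,T-2)$ be small and extended by zero. With $a=\id+g$ in \eqref{conf}, the line $y=1$ becomes the graph of a motion $\alpha_g$ from $1$ to $1$:
\[
\alpha_g\Big(\tau+\frac{g(\tau+1)+g(\tau-1)}2\Big)=1+\theta(\tau),\qquad
\theta(\tau):=\frac{g(\tau+1)-g(\tau-1)}2 .
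\]
We have $\alpha_g\to1$ in $C^{m-1}$ as $g\to0$. The change of variables preserves characteristics, and it is the identity for $\tau\le1$ and for $\tau\ge T-1$. Since $T$ is even, $\kappa_{\alpha_g}=\id$. Put
\[
\Psi_g=U(-T)\,\Phi_{\alpha_g}.
\]
This operator does not change when $T$ is increased.

\begin{lem}\label{diff}
The map $g\mapsto\Psi_g\in\mathcal L(h^{m-1})$ is of class $C^1$ near $0$. The derivative $\Lambda_c$ of $g\mapsto\Psi_gc$ at $0$ satisfies
\begin{equation}\label{adj}
\omega(d,\Lambda_cg)=-\tfrac12\big\langle\mathcal B(c,d),\,g(\cdot+1)\big\rangle,
\qquad c\in h^{m-1},\ d\in h^{-m}.
\end{equation}
\end{lem}

\begin{proof}
Let $W_g$ be the potential \eqref{W}. The map $(f_1,f_2)\mapsto f_1(\tau+y)f_2(\tau-y)$ is bounded from $H^{m-1}\times H^{m-1}$ to $H^{m-1}(Q)$, because the two factors depend on independent variables. Composition with a smooth extension of $V$ is a smooth operation on $H^m(Q)$. Multiplication is bounded from $H^{m-1}(Q)\times H^m(Q)$ to $H^{m-1}(Q)$. Consequently $g\mapsto W_g\in H^{m-1}(Q)$ is smooth near $0$.

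Let $E$ be the solution operator in (R) for $W^0=V$. The solution of \eqref{cyl} satisfies
\[
v=v_c-E\big[(W_g-V)v\big].
\]
For small $g$, a Neumann series solves this equation in $H^m(Q)$, with $C^1$ dependence on $g$ in operator norm. For $\tau\ge T-1$, the function $v$ is a free solution, so its $H^m$ norm controls its final state in $h^{m-1}$. This proves the first assertion.

By continuity, it suffices to prove \eqref{adj} for $g\in C_c^\infty$ and finitely supported $c,d$. Put $g_\pm=g(\tau\pm y)$ and $g'_\pm=g'(\tau\pm y)$. The derivative $\dot v$ of $v$ in the direction $g$ has zero initial and boundary data, and
\[
\dot v''-\dot v_{yy}+V\dot v=-\Big[(g'_++g'_-)V+\tfrac12(g_+-g_-)V_y\Big]v_c .
\]
The vector field $\Xi=\frac12(g_++g_-)\partial_\tau+\frac12(g_+-g_-)\partial_y$ satisfies $\Box\,\Xi=(\Xi+g'_++g'_-)\Box$, where $\Box=\partial_\tau^2-\partial_y^2$. Hence $\Xi v_c$ solves the same inhomogeneous equation as $\dot v$.

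The difference $w=\dot v-\Xi v_c$ therefore solves the homogeneous equation, with $w(0,\tau)=0$ and $w(1,\tau)=-\theta q_c$. It vanishes near $\tau=0$, and its state at time $T$ is $U(T)\Lambda_cg$. Green's formula for $v_d$ and $w$ gives
\[
\omega(d,\Lambda_cg)=\int\theta\,q_cq_d\,d\tau=-\frac12\int g(\tau+1)\,\Delta(q_cq_d)(\tau)\,d\tau .\qedhere
\]
\end{proof}

We now consider a family $\bc=(c^1,\dots,c^N)\in(h^{m-1})^N$, and we write $\bc_k=(c^1_k,\dots,c^N_k)\in\C^N$. A dot denotes the bilinear product on $\C^N$. Put
\[
\Lambda_\bc g=(\Lambda_{c^i}g)_{i\le N},\qquad \mathcal B(\bc,\bd)=\sum_i\mathcal B(c^i,d^i),\qquad J_T=]1,T-3[ .
\]
By \eqref{adj}, the adjoint of $\Lambda_\bc$ is $\bd\mapsto-\frac12\mathcal B(\bc,\bd)|_{J_T}$, up to a translation. Denote its kernel by $\mathcal N_T\subset(h^{-m})^N$. These spaces decrease as $T$ grows. Their intersection $\mathcal N_\infty$ consists of those $\bd$ for which $\mathcal B(\bc,\bd)=0$ on $]1,\infty[$.

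\begin{lem}\label{bohr}
Let $\bd\in\mathcal N_\infty$ and $k\in\Z^*$. Then, for all $|K|$ larger than a constant depending only on $k$,
\begin{equation}\label{rel}
\bc_k\cdot\bd_K+\bc_K\cdot\bd_k=0 .
\end{equation}
\end{lem}

\begin{proof}
Take $K\neq k$ as in Lemma \ref{res}(b) and put $\Omega=\lambda_k+\lambda_K$. Choose $\chi\in C_c^\infty(\R)$ such that $\check\chi(\Omega):=\int\chi(t)e^{i\Omega t}dt\ne0$. The function $f(s)=\langle\mathcal B(\bc,\bd),\chi(\cdot-s)\rangle$ vanishes for large $s$. Since the bound for $\mathcal B$ is translation invariant, $f$ is the uniform limit on $\R$, as $R\to\infty$, of
\[
\sum_{|j|,|l|<R}(z_jz_l-1)\,\bc_j\cdot\bd_l\;\check\chi(\lambda_j+\lambda_l)\,e^{i(\lambda_j+\lambda_l)s}.
\]
Multiply by $e^{-i\Omega s}$ and take the mean over $[0,S]$, with $S\to\infty$. By Lemma \ref{res}(b),
\[
0=(z_kz_K-1)\,(\bc_k\cdot\bd_K+\bc_K\cdot\bd_k)\,\check\chi(\Omega),
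\]
and the first factor is not zero.
\end{proof}

We call $\bc$ \emph{full} if $\Pi_Rc^1,\dots,\Pi_Rc^N$ are linearly independent over $\R$ for every $R$. For each $R$ this condition is open and dense, so full families are dense by Baire's theorem.

\begin{prop}\label{lin}
\textup{(a)} If $c\in h^{m-1}$ is not zero and $F\subset h^{m-1}$ is a finite-dimensional subspace, then $\Lambda_cg\notin F$ for some $T$ and $g$.

\textup{(b)} If $\Pi_{R_0}c^1,\dots,\Pi_{R_0}c^N$ are linearly independent, then for all large $T$ the range of $\Lambda_\bc$ is closed and has finite codimension.

\textup{(c)} If $\bc$ is full, then for all large $T$ the range of $\Lambda_\bc$ contains
\[
\mathcal T_\bc=\big\{\bb\in(h^{m-1})^N;\ \omega(c^i,b^j)=\omega(c^j,b^i)\ \text{for all }i,j\big\}.
\]
\end{prop}

\begin{proof}
(a) Take $N=1$ and choose $k$ with $c_k\ne0$. By \eqref{rel}, an element of $\mathcal N_\infty$ is determined by a fixed finite set of its coordinates. Thus $\mathcal N_\infty$ has finite dimension. If every $\Lambda_cg$ belonged to $F$, then $\mathcal N_\infty$ would contain the annihilator of $F$, which has infinite dimension.

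(b) Let $p=(\Delta q_{c^i})_{i\le N}\in H^m_{loc}(\R;\R^N)$. We claim that, for each $t$, the vectors $p(t+2j)$, $j\ge1$, span $\R^N$. Suppose that $\xi\in\R^N$ is orthogonal to all of them. Then
\[
\sum_k(z_k-1)(\xi\cdot\bc_k)\,e^{i\lambda_kt}z_k^j=0\qquad(j\ge1),
\]
and the series converges absolutely. Multiply by $z_K^{-j}$ and take the Ces\`aro mean in $j$. Lemma \ref{res}(a) gives $\xi\cdot\bc_K=0$ for all $|K|\ge R_0$. Hence $\xi=0$, which proves the claim.

By compactness there is $r$ such that the matrix
\[
G(t)=\sum_{j=1}^rp(t+2j)\,p(t+2j)^{\top}
\]
is invertible for all $t\in[0,3]$. The entries of $G^{-1}$ belong to $H^m(0,3)$. Since $q^0_\bd=(q^0_{d^i})_{i\le N}$ is $2$-periodic, we have on $]0,3[$ the identity of distributions
\[
q^0_\bd=G^{-1}\sum_{j=1}^rp(\cdot+2j)\,(p\cdot q_\bd^0)(\cdot+2j).
\]
The interval $]0,3[$ is longer than a period. Therefore, for $T\ge2r+6$,
\[
\|\bd\|_{-m}\le C\|q^0_\bd\|_{H^{-m}(0,3)}\le C'\|p\cdot q^0_\bd\|_{H^{-m}(J_T)} .
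\]
By \eqref{comp}, the adjoint of $\Lambda_\bc$ is thus a compact perturbation of an operator that is bounded below. Its range is closed and its kernel $\mathcal N_T$ has finite dimension. By the closed range theorem, the range of $\Lambda_\bc$ is the annihilator of $\mathcal N_T$.

(c) By (b), the decreasing spaces $\mathcal N_T$ eventually have finite dimension. Hence $\mathcal N_T=\mathcal N_\infty$ for large $T$. Let $\bd\in\mathcal N_\infty$. The subspaces
\[
\operatorname{span}_\C\{(\bc_K,\bd_K);\ |K|\ge R\}\subset\C^N\times\C^N
\]
decrease with $R$, so they equal a fixed space $\mathcal V$ for large $R$. This space is invariant under complex conjugation. Its first projection is all of $\C^N$. Otherwise some nonzero real vector $\xi$ would satisfy $\xi\cdot\bc_K=0$ for all large $|K|$, contrary to fullness. In particular, $\dim\mathcal V\ge N$.

Equip $\C^N\times\C^N$ with the nondegenerate symmetric form
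\[
\big((\xi,\zeta),(\tilde\xi,\tilde\zeta)\big)\longmapsto\xi\cdot\tilde\zeta+\tilde\xi\cdot\zeta .
\]
By \eqref{rel}, every pair $(\bc_k,\bd_k)$, $k\in\Z^*$, belongs to $\mathcal V^\perp$. So $\mathcal V\subset\mathcal V^\perp$, while $\dim\mathcal V^\perp\le N$. It follows that $\mathcal V=\mathcal V^\perp$ and that $\mathcal V$ is the graph of a real antisymmetric matrix $M$. Consequently $\bd_k=M\bc_k$ for every $k$, that is, $d^i=\sum_jM_{ij}c^j$. For $\bb\in\mathcal T_\bc$ we obtain
\[
\sum_i\omega(d^i,b^i)=\sum_{i,j}M_{ij}\,\omega(c^j,b^i)=0 .
\]
Thus $\bb$ annihilates $\mathcal N_T$, and it lies in the range of $\Lambda_\bc$.
\end{proof}

\section{On the Exact Controllability}\label{s4}

We first treat small motions that return every characteristic to its initial label. Let $\mathcal A_\varepsilon$ be the set of motions from $1$ to $1$ with
\[
\|\alpha-1\|_{C^{m-1}}<\varepsilon,\qquad\kappa_\alpha=\id ,
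\]
where the norm is the maximum of the supremum norms of the derivatives of order at most $m-1$. This set is closed under concatenation and under the reversal $\alpha\mapsto\alpha(T-\cdot)$.

\begin{prop}\label{glob}
Assume \textup{(H1)} and \textup{(H2)}, and let $\varepsilon>0$. If $\bc$ and $\tilde\bc$ are linearly independent families in $h^{m-1}$ with the same symplectic products, then $\Phi_\alpha\bc=\tilde\bc$ for some $\alpha\in\mathcal A_\varepsilon$.
\end{prop}

\begin{proof}
Write $\bc\to\bb$ if $\Phi_\alpha\bc=\bb$ for some $\alpha\in\mathcal A_\varepsilon$. This relation is transitive. Let $\iota(u_0,u_1)=(u_0,-u_1)$, that is, $(\iota c)_k=c_{-k}$. The isometry $\iota$ preserves fullness and changes the sign of $\omega$. By time reversal,
\begin{equation}\label{rev}
\bc\to\bb\quad\Longleftrightarrow\quad\iota\bb\to\iota\bc .
\end{equation}

Let $\Gamma(\bc)=(\omega(c^i,c^j))_{i<j}$. At a linearly independent family, the functionals $\omega(c^i,\cdot)$ are linearly independent, so $\Gamma$ is a submersion. The linearly independent families with the given value of $\Gamma$ therefore form a Hilbert manifold $\mathcal M$. Its tangent space at $\bc$ is $\mathcal T_\bc$, and it is invariant under $U(t)$ and $\Psi_g$.

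\smallskip
\emph{Step 1. If $\bc\in\mathcal M$ is full, then $\bc\to\bb$ and $\bb\to\bc$ for all $\bb\in\mathcal M$ near $\bc$.}
By Proposition \ref{lin}(c), for some $T$ the $C^1$ map $g\mapsto\Psi_g\bc\in\mathcal M$ is a submersion at $0$. Hence there is $r>0$ such that every point of $\mathcal M$ within distance $r$ of $\bc$ has the form $\Psi_g\bc$, with $\alpha_g\in\mathcal A_\varepsilon$.

Dirichlet's approximation theorem, applied to finitely many modes, gives an even integer $T'\ge T$ with $\|U(-T')\bc-\bc\|<r/2$. If $\bb\in\mathcal M$ and $\|\bb-\bc\|<r/2$, then $U(-T')\bb=\Psi_g\bc$ for some such $g$. The motion $\alpha_g$, considered on $[0,T']$, sends $\bc$ to $\bb$. The converse follows by applying this argument to $\iota\bc$ and using \eqref{rev}.

\smallskip
\emph{Step 2. Every $\bc\in\mathcal M$ can be sent to a full family.}
Let $\Pi=\Pi_{R_0}$, and let $n$ be the rank of $\Pi c^1,\dots,\Pi c^N$. Suppose that $n<N$. After an invertible linear recombination of the family, $\Pi c^1,\dots,\Pi c^n$ are linearly independent, $\Pi c^{n+1}=0$ and $c^{n+1}\ne0$. By Proposition \ref{lin}(a), there is $g$ such that
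\[
\Lambda_{c^{n+1}}g\notin F_{R_0}+\operatorname{span}\{c^1,\dots,c^n\}.
\]
As $s\to0$, the vectors
\[
\Pi\Psi_{sg}c^1,\ \dots,\ \Pi\Psi_{sg}c^n,\ s^{-1}\Pi\Psi_{sg}c^{n+1}
\]
converge to a linearly independent family. Since $U(T)$ commutes with $\Pi$, the motion $\alpha_{sg}$ increases the rank for small $s\neq0$. After at most $N$ such motions, we may assume $n=N$.

By Proposition \ref{lin}(b), the range of $\Lambda_\bc$ is now closed and of finite codimension for some $T$. The union of the spaces $F_R^N$ is dense, so this range and $F_R^N$ together span the whole space for large $R$. Hence $g\mapsto\Pi_R\Psi_g\bc$ is a submersion at $0$ into $(\Pi_Rh^{m-1})^N$. The image of any neighborhood of $0$ contains an open set, and therefore a full family. For the corresponding $g$, the family $U(T)\Psi_g\bc$ is full.

By \eqref{rev}, every point of $\mathcal M$ can also be reached from a full family. It remains to treat the case where $\bc$ and $\tilde\bc$ are both full.

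\smallskip
\emph{Step 3. Two full families in $\mathcal M$ can be joined.}
Put $P_R=I-\Pi_R$. Fix $R_1$ such that the derivative of $\Gamma$ at $\tilde\bc$ is onto when restricted to $F_{R_1}^N$. Both $\Gamma(P_R\bc)$ and $\Gamma(P_R\tilde\bc)$ converge to $\Gamma(\tilde\bc)$ as $R\to\infty$. For large $R$, the implicit function theorem gives $\mathbf r_R\in F_{R_1}^N$, converging to zero, with
\[
\Gamma(P_R\tilde\bc+\mathbf r_R)=\Gamma(P_R\bc).
\]
For large $R$, these two families are linearly independent and lie in the finite-dimensional symplectic space $F_R$.

Witt's theorem \cite[Chap.~III]{Ar} states that a form-preserving isomorphism between two subspaces of such a space extends to a symplectic automorphism. It gives $S_R\in\mathrm{Sp}(F_R)$ with $S_RP_R\bc=P_R\tilde\bc+\mathbf r_R$. We extend the elements of $\mathrm{Sp}(F_R)$ by the identity on the modes $|k|\ge R$. Then
\[
S_R\bc=P_R\tilde\bc+\mathbf r_R+\Pi_R\bc
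\]
belongs to $\mathcal M$ and converges to $\tilde\bc$. By Step 1, we can fix $R$ so large that $S_R\bc$ can be sent to $\tilde\bc$.

The group $\mathrm{Sp}(F_R)$ is path connected, and it preserves both $\mathcal M$ and fullness. So a continuous path of full families in $\mathcal M$ joins $\bc$ to $S_R\bc$. By Step 1 and connectedness of the parameter interval, $\bc$ can be sent to $S_R\bc$. This completes the proof.
\end{proof}

\begin{lem}\label{rays}
Every smooth orientation-preserving diffeomorphism $\kappa$ of $\R/2\Z$ is the characteristic map of a smooth motion from $1$ to $1$ that is arbitrarily close to $1$ in $C^{m-1}$.
\end{lem}

\begin{proof}
Lift $\kappa$ to $\id+\psi$, where $\psi$ is $2$-periodic and $\min\psi'>-1$. Take a smooth function $\chi:\R\to[0,1]$ equal to $0$ on $]-\infty,1/3]$ and to $1$ on $[2/3,\infty[$. For a large even integer $T$, put
\[
a(s)=s+\chi(s/T)\psi(s).
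\]
Uniformly in $T$, the derivative $a'$ has a positive lower bound and each derivative of $a$ is bounded. Under \eqref{conf}, the line $y=1$ becomes the curve
\[
t=\frac{a(\tau+1)+a(\tau-1)}2,\qquad
x=1+\frac12\Big[\chi\Big(\frac{\tau+1}T\Big)-\chi\Big(\frac{\tau-1}T\Big)\Big]\psi(\tau+1).
\]
This is the graph of a motion on $[0,T]$ with $\|\alpha-1\|_{C^{m-1}}=O(1/T)$. The characteristic with initial label $s$ meets $x=0$ at the times $a(s+2j)$. These equal $s+\psi(s)+2j$ for large $j$, so its final label is $\kappa(s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Let $x_0=\inf\{x;\ V(x)\ne0\}$. There are lengths $\ell>x_0$, arbitrarily close to $x_0$, with $\int_0^\ell V\,dx\ne0$. As $\ell$ decreases to $x_0$, the quantity $\ell^2\max_{[0,\ell]}|V|$ tends to zero: either $x_0=0$, or $V$ vanishes on $[0,x_0]$. We can thus fix $\ell$ such that the rescaled potential $\ell^2V(\ell\,\cdot)$ satisfies (H1) and (H2). After rescaling $x$ and $t$, Proposition \ref{glob} applies to the string of length $\ell$.

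Choose smooth motions $\alpha_1$ from $1$ to $\ell$ and $\alpha_3$ from $\ell$ to $1$, slow enough to satisfy the required derivative bounds. By Lemma \ref{rays}, there is a small motion $\alpha_4$ from $1$ to $1$ with
\[
\kappa_{\alpha_4}\circ\kappa_{\alpha_3}\circ\kappa_{\alpha_1}=\kappa .
\]
By Lemma \ref{wp}, the families $(\Phi_{\alpha_1}X_i)_i$ and $((\Phi_{\alpha_4}\Phi_{\alpha_3})^{-1}Y_i)_i$ in $\mathcal X(\ell)$ are linearly independent and have the same symplectic products. Proposition \ref{glob} gives a motion $\alpha_2$, arbitrarily close to $\ell$ in $C^{m-1}$, that sends the first family to the second and satisfies $\kappa_{\alpha_2}=\id$. The concatenation of $\alpha_1,\alpha_2,\alpha_3,\alpha_4$ has all the required properties.

(ii) Take $\ell=1$ and omit $\alpha_1$ and $\alpha_3$.

(iii) If $V\equiv0$, then $u=f(t+x)-f(t-x)$ with $f\circ\phi=f$. The initial state determines $f$ on $[-1,1]$, and the final state determines $f$ on $[T-1,T+1]$, each up to an additive constant. Every orbit of $\phi$ meets both intervals, so $\max f-\min f$ is the same on both. This number is positive when $X\ne0$, and it doubles when $X$ is doubled.
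\end{proof}

\section{Controls at the Fixed Endpoint}\label{s5}

We return to the situation of \cite{J}, in which the motion is given and the control acts at $x=0$:
\begin{equation}\label{bc}
u''-u_{xx}+V(x)u=0,\qquad u(0,t)=w(t),\qquad u(\alpha(t),t)=0 .
\end{equation}
Here $w\in L^2_{loc}$ vanishes outside an open set $I$ of times, and solutions are understood by transposition. For every solution $\varphi$ of \eqref{eq},
\begin{equation}\label{dual}
\Big[\omega\big((\varphi,\varphi'),(u,u')\big)\Big]_{t_1}^{t_2}=\int_{t_1}^{t_2}\varphi_x(0,t)\,w(t)\,dt ,
\end{equation}
where $\omega$ is extended by duality. Approximate controllability in $L^2\times H^{-1}$ is thus equivalent to uniqueness from the observation $\varphi_x(0,\cdot)$ on the control set.

For $V\equiv0$, this uniqueness holds for any motion as soon as every characteristic meets $\{0\}\times I$. Indeed, write $\varphi=f(t+x)-f(t-x)$. Then $f'=0$ on $I$, and the identity $f\circ\phi=f$ makes $f$ locally constant everywhere. No other potential has this property.

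\begin{thm}\label{inv}
Let $V\not\equiv0$, $N\ge1$ and $\varepsilon>0$. There are $T>2$ and a motion on $[0,T]$ from $1$ to $1$, satisfying the derivative bounds of Theorem \ref{main}, whose $T$-periodic extension has the following properties. Put $I_j=]jT-\frac34,jT+\frac34[$ and $I=\bigcup_{j\in\Z}I_j$.
\begin{itemize}
\item[\textup{(a)}] For each $j$, every characteristic meets $\{0\}\times(I_j\cup I_{j+1})$.
\item[\textup{(b)}] Problem \eqref{eq} has $N$ linearly independent $T$-periodic solutions with $\varphi_x(0,t)=0$ for all $t\in I$.
\item[\textup{(c)}] On any time interval, the states of \eqref{bc} reachable from rest with controls vanishing outside $I$ lie in a closed subspace of codimension $N$ in $L^2\times H^{-1}$.
\end{itemize}
Under \textup{(H1)} and \textup{(H2)}, we may also require $\|\alpha-1\|_\infty<\varepsilon$.
\end{thm}

\begin{proof}
Choose linearly independent smooth states $X_1,\dots,X_N$ supported in $]\frac34,1[$. Apply Theorem \ref{main} with $Y_i=X_i$ and $\kappa(s)=s+1$. The construction gives $T>2$. Extend the motion and the corresponding solutions $\varphi^i$ periodically.

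Since $\alpha(t)\ge1-|t-jT|$, the moving endpoint does not meet the triangle
\[
x\ge0,\qquad x+|t-jT|\le\tfrac34 .
\]
By finite speed of propagation, each $\varphi^i$ vanishes in this triangle. This proves (b).

A characteristic with label $s\in]-\frac34,\frac34[$ at time $jT$ meets $x=0$ at time $jT+s\in I_j$. Any other characteristic has a label in $[\frac34,\frac54]$ modulo $2$. At time $(j+1)T$ its label lies in $[-\frac14,\frac14]$, so it meets $x=0$ during $I_{j+1}$. This proves (a).

Finally, by \eqref{dual}, the $N$ linearly independent functionals $\omega((\varphi^i,\varphi^{i\,\prime}),\cdot)$ vanish on every state reachable from rest. This proves (c).
\end{proof}

\begin{rem}
The obstruction does not depend on how the control is chosen. The windows $I_j$ may be divided between a leader and a follower, or shared by them, with any cost functionals. In every case the leader fails to achieve approximate controllability. This does not conflict with \cite[Theorem 4.1]{J}, where $V=0$, the motion is linear and both controls act without interruption.
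\end{rem}

\section{Conclusions}\label{s6}

For compatible states of class $H^m\times H^{m-1}$, $m\ge2$, the zero potential is the only smooth potential for which the motion of the endpoint fails to control the string. For every other one, this single scalar control meets any finite number of exact objectives that respect linearity, invertibility and the symplectic form. It can prescribe the characteristic map at the same time. We close with three questions.

\textbf{$\bullet$} Our proof gives no estimate of the control time, because it uses recurrence and compactness. How does this time grow for a constant potential that tends to zero?

\textbf{$\bullet$} For smooth states we obtain a motion of class $H^m$ for each finite $m$, but the motion and its duration depend on $m$. We have not proved that it can be taken of class $C^\infty$.

\textbf{$\bullet$} When (H2) fails, we first change the length of the string, possibly by a large amount. Do motions of arbitrarily small amplitude suffice whenever (H1) holds and $V\not\equiv0$ on $[0,1]$?

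\end{document}
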